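# What happens when an Out-of-Distribution Generalization problem is not an invariance problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Out-of-Distribution (OOD) problem asks for the predictor with the smallest worst-case loss over a set of environments. Koyama and Yamaguchi proved that an invariant predictor solves it whenever its feature satisfies their *controllability condition*. We prove a converse in the form of a dichotomy. Consider classification with at least three classes on a compact input space, and any convex model of how the environment may shift each class. Either one continuous feature is invariant and controllable for every data distribution, or there is a data distribution on which every near-minimizer of the worst-case cross-entropy has lower worst-case accuracy than always guessing the most frequent class. No invariant feature, causal graph or group is assumed: the proof constructs the feature. The theorem extends to convex, label-symmetric, strictly proper losses. It covers divergence and Wasserstein balls, adversarial perturbations, background replacement and moment constraints. It is false for two classes.

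## 1 Introduction

A classifier is often deployed on data whose distribution differs from the one it was trained on. A standard response is to specify a set $\mathcal E$ of possible environments and solve

$$\min_f\ \sup_{\epsilon\in\mathcal E}\ \mathbb E[\ell(f(X),Y)\mid\epsilon],\tag{1}$$

where $\ell$ is usually the cross-entropy. A solution of (1) is called *OOD-optimal*.

There are two main approaches to (1). Invariant learning [1, 10, 17] looks for a feature $h(X)$ such that $P(Y\mid h(X),\epsilon)$ does not depend on $\epsilon$, and predicts $\mathbb E[Y\mid h(X)]$ with $Y$ encoded as a one-hot vector. Distributionally robust and adversarial training attack (1) directly. The second approach appears more general, since it needs no invariant feature.

Koyama and Yamaguchi [10] asked when (1) can be formulated as an invariance problem. They showed that $\mathbb E[Y\mid h(X)]$ solves (1) if $h$ is invariant and *controllable*. Controllability means that any environment can be modified, without changing the law of $h(X)$, so that the rest of $X$ says nothing further about $Y$. Later work gave other conditions for optimality [11, 13, 18, 19]. These results start from a given invariant structure. They leave open whether such structure is merely convenient or is required for (1) to produce good classifiers.

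We show that it is required, for a broad class of shifts. Suppose we ask only that solving (1) never gives lower worst-case accuracy than ignoring the input. With three or more classes, this demand alone forces the existence of an invariant, controllable feature. The same feature then solves (1) for every data distribution and every proper loss.

Section 2 presents the dichotomy and its consequences. Section 3 explains the method of proof, and Section 4 discusses earlier work and limitations. The Appendix contains the formal statements and complete proofs.

## 2 Theory

The input $X$ takes values in a compact metric space $\mathcal X$, such as a space of images $[0,1]^d$. The label $Y$ takes $k$ values. We call a joint law of $(X,Y)$ a *task*. The loss $\ell$ is strictly proper, continuous, convex in the prediction and symmetric in the labels. Cross-entropy and squared loss are examples.

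### 2.1 Preliminary remarks on shift models

A *shift model* assigns to each distribution $P$ on $\mathcal X$ the set $S(P)$ of distributions into which the environment can turn it. An environment keeps the class frequencies and shifts the input distribution of each class separately. It can therefore create and destroy spurious correlations.

We assume that $P\in S(P)$ and that the set of pairs $\{(P,Q):Q\in S(P)\}$ is closed and convex. Convexity says that if the environment can shift each of two subpopulations, then it can apply both shifts to their mixture.

A shift model describes what may change, independently of the labels. For example, "the background may be replaced" applies to every image classification task.

### 2.2 The dichotomy

**Theorem 2.1 (Invariance or worse than guessing (Informal)).** *Let $k\ge3$. For every shift model, exactly one of the following holds.*

1. *There is a continuous feature $h$ that is invariant and controllable in every task.*
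2. *There is a task on which every nearly OOD-optimal predictor, used as a classifier, has lower worst-case accuracy than always guessing the most frequent class. This holds for every way of breaking ties, and persists when the task is contaminated by a small amount of any other task.*

The first alternative does not mention the loss. Replacing cross-entropy by another loss in our class therefore cannot remove the failure. The formal version is Theorem B.1.

#### 2.2.1 Intuitive explanation (Animal classification example)

Suppose that $X$ records only the ground in a photograph. The environment can turn slush into snow or into grass, and can change nothing else. Consider this task.

| | cat | dog | wolf |
|---|---|---|---|
| snow | 0 | 0 | 25% |
| slush | 30% | 36% | 0 |
| grass | 5% | 4% | 0 |

If all slush turns into snow, the posterior is $(30,36,25)/91$ on snow and $(5,4,0)/9$ on grass. Extend this predictor to slush by its value on grass. Cats and dogs both receive their lowest probability on snow, so this environment maximizes the predictor's cross-entropy. We have a saddle point, and every OOD-optimal predictor takes these values on snow and grass.

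The resulting classifier answers "dog" on snow and "cat" on grass. Now move the cats on slush to snow and the dogs on slush to grass. The accuracy is **5%**, while always answering "dog" achieves **40%**.

The third class causes the failure. The wolves make snow expensive for both cats and dogs, so the environment that maximizes cross-entropy differs from the one that minimizes accuracy. If every ground could also be replaced by the green screen of [10], we would be in the first alternative. Theorem 2.1 says that this is the only kind of shift model that avoids the failure.

#### 2.2.2 Which shift models are invariance problems?

**Corollary 2.2.** *Let $k\ge3$. In each family below, the first alternative holds exactly under the stated condition. Otherwise the second holds.*

1. **Balls.** *$S(P)$ is a ball of fixed positive radius in total variation, a Wasserstein distance of finite order, KL divergence, or MMD with a continuous kernel. The condition is that any $k$ balls have a common point.*
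2. **Pointwise perturbations.** *Each input may be moved along a closed reflexive relation. The condition is that "having a common perturbation" is an equivalence relation, and that any $k$ equivalent inputs have a common perturbation.*
3. **Moment constraints.** *The environment may make any change that preserves the expectations of the functions in a closed subspace $A_0\subset C(\mathcal X)$ containing the constants. The condition is that $A_0$ is closed under multiplication.*

Thus a ball avoids the failure only when it is so large that the environment can always make $X$ independent of $Y$.

### 2.3 Maximal Invariant Predictor (MIP)

The MIP problem of [10] maximizes $I(Y;h(X))$ over invariant features $h$. The dichotomy determines when it can replace (1).

**Theorem 2.3 (MIP (Informal)).** *For a shift model and $k\ge3$, the following are equivalent.*

- *One feature is invariant and controllable in every task.*
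- *In every task, MIP solves (1).*
- *In every task, some invariant predictor solves (1).*
- *In every task, some solution of (1) also maximizes worst-case accuracy.*
- *In every task, (1) can be solved, at least in the limit, without doing worse than guessing.*

The formal version is Theorem B.2.

## 3 Method

We assume that solving (1) is never worse than guessing, and construct $h$ in three steps.

**Merging is transitive.** Say that two distributions *merge* if they can be shifted to the same distribution. Take two merging classes of almost equal frequency, together with a rare third class. Only a constant classifier matches guessing in this task. Comparing the two ways of tipping the frequencies shows that merging is transitive. It follows that two distributions merge exactly when they agree on the space $A$ of continuous functions whose expectations no shift can change.

**Weak signals produce conserved classifiers.** In a task with nearly identical classes, a classifier can gain very little over guessing. It can therefore afford to lose very little to a shift. This yields classifiers whose expectations are almost conserved.

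**The conserved functions come from a feature.** Using a third class as an option to abstain, we show that the state space of $A$ is a Choquet simplex. We also show that every input is an extreme state. Uniqueness of representing measures then shows that shifts preserve the entire law of the evaluation map $h(x)=(a(x))_{a\in A}$.

## 4 Related Works & Discussion

**Optimality of invariant predictors.** The fact that the first alternative implies OOD optimality is the theorem of [10], which builds on [17]. Causal conditions for optimality appear in [11, 13, 19], and conditions for Invariant Risk Minimization in [18]. Hunt–Stein theorems obtain invariant solutions from an amenable symmetry group [15]. Our contribution is the opposite direction. To our knowledge, earlier work does not derive an invariant feature from the performance of worst-case training.

**Surrogate losses.** Huber and Strassen [8] showed that two classes whose shifts are described by 2-alternating capacities have one least favourable pair for all testing thresholds. Contamination and total variation neighbourhoods are examples, so no invariance is needed for two classes. In binary adversarial training, convex losses can still be inconsistent because of ties [14], and Frank [4] characterizes when this happens. Dual formulas for multiclass adversarial risks are given in [5]. Le et al. [12] show that a robust surrogate can rank two hypotheses in the opposite order to their robust errors. The works [4, 5, 12, 14] study particular kinds of shift, whereas we classify the shift models.

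**Borrowed tools.** The duality between (1) and maximum conditional entropy is classical [6]. The link between distinguishability of states and simplices is familiar from generalized probabilistic theories [2].

**Limitations.** The theorem concerns all tasks under a shift model. In the second alternative, a particular task may still behave well, and we give no general bound on the size of the failure. We work with population risks and unrestricted predictors. Our environments keep the class frequencies and shift the classes separately. This excludes balls around the joint law [7] and some settings allowed in [10]. Appendix C shows that the dichotomy fails if we drop convexity, separate shifts, or the third class.

**Social Impact.** A certificate of optimal worst-case loss may be read as a guarantee about decisions. Without invariance that reading can be wrong even with unlimited data, so worst-case accuracy should be evaluated separately.

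## A Appendix

Appendix B states and proves the formal results. Two general lemmas about the loss are deferred to Appendix B.5. Appendix C gives counterexamples under weaker hypotheses.

## B Formal versions of Theorem 2.1 and Theorem 2.3, and the proof of Corollary 2.2

### B.1 Remarks and notations

Let $M_+$ be the set of finite nonnegative Borel measures on $\mathcal X$, with the weak topology. We write $\mu(g)=\int g\,d\mu$ and $|\mu|=\mu(1)$. The image of $\mu$ under $h$ is $h_*\mu$, and the positive and negative parts of a signed measure are $\sigma^\pm$. For vectors, $|\cdot|$ is the Euclidean norm. All functions are Borel.

Besides the Hahn–Banach, minimax and disintegration theorems, we use four standard results.

- **Krein–Šmulian.** A linear subspace of a dual Banach space is weak\*-closed if its intersection with the closed unit ball is.
- **Ekeland [3].** If $J$ is continuous and bounded below on a Banach space and $\delta>0$, there is a point $a$ with $J(a+b)\ge J(a)-\delta\|b\|$ for all $b$.
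- **Choquet–Meyer [16, Section 10].** Let $A\subset C(\mathcal X)$ be a closed subspace containing the constants. Order $A^*$ by the values on nonnegative members of $A$. Let $\Omega$ be the set of positive functionals with $\omega(1)=1$, which is weak\*-compact and metrizable. If $A^*$ is a lattice, each point of $\Omega$ is the barycenter of exactly one probability measure carried by the extreme points.
- **Selection [9].** A closed subset of a product of two compact metric spaces has a Borel selection over its projection.

### B.2 Setup

**Shifts.** The graph of $S$ is closed and convex and contains the diagonal. Extend $S$ to $M_+$ by $S(tP)=tS(P)$ for $t\ge0$. The graph stays closed, and

$$\mu\in S(\mu),\qquad S(\mu)+S(\mu')\subset S(\mu+\mu').\tag{2}$$

Put $U(\mu,g)=\sup_{\nu\in S(\mu)}\nu(g)$. For $g\ge0$, this is nondecreasing in $\mu$ by (2).

**Tasks.** A task is a tuple $\boldsymbol\mu=(\mu_1,\dots,\mu_k)\in M_+^k$, where $\mu_y(D)=P(X\in D,Y=y)$. Its environments are the tuples $\boldsymbol\nu$ with $\nu_y\in S(\mu_y)$ for every $y$. The *posterior* of $\boldsymbol\nu$ is $p_y=d\nu_y/d\bar\nu$, where $\bar\nu=\sum_y\nu_y$.

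**Loss.** Let $\Delta_k$ be the probability simplex. Each function $\ell(\cdot,y):\Delta_k\to[0,\infty]$ is continuous, convex, and finite where $p_y>0$. The loss is unchanged by a simultaneous permutation of the label and the coordinates. It is strictly proper: $q\mapsto\sum_yp_y\ell(q,y)$ is minimized only at $q=p$, with the convention $0\cdot\infty=0$. For a predictor $f:\mathcal X\to\Delta_k$, put

$$R(f,\boldsymbol\nu)=\sum_y\nu_y(\ell(f,y)),\qquad \bar R(f,\boldsymbol\mu)=\sum_yU(\mu_y,\ell(f,y)),\qquad V(\boldsymbol\mu)=\inf_f\bar R(f,\boldsymbol\mu).$$

Thus $\bar R$ is the objective in (1).

**Accuracy.** A randomized classifier $c:\mathcal X\to\Delta_k$ *follows* $f$ if $c_y(x)>0$ only when $f_y(x)=\max_{y'}f_{y'}(x)$. Put

$$\mathrm{Acc}(c,\boldsymbol\mu)=\inf_{\boldsymbol\nu}\sum_y\nu_y(c_y),\qquad \mathrm{Guess}(\boldsymbol\mu)=\max_y|\mu_y|,$$

where the infimum is over environments.

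A task is **safe** if there are predictors $f^n$ and classifiers $c^n$ following them such that

$$\bar R(f^n,\boldsymbol\mu)\to V(\boldsymbol\mu),\qquad\liminf_n\mathrm{Acc}(c^n,\boldsymbol\mu)\ge\mathrm{Guess}(\boldsymbol\mu).$$

Safety is unaffected by rescaling the task or the loss, so tasks in the proofs need not have total mass one.

A feature is *invariant* in a task if one function of it is a version of the conditional law of $Y$ given the feature in every environment. This function is the associated *invariant predictor*.

**Theorem B.1.** *Let $k\ge3$. Exactly one of the following holds.*

**(I)** *There is a continuous map $h$ from $\mathcal X$ to a compact metric space such that, in every task, $(h(X),Y)$ has the same law in all environments and $Y\perp X\mid h(X)$ in at least one.*

**(II)** *There are a task $\boldsymbol\mu$ and $\eta\in(0,1)$ with the following property. Let $\boldsymbol\mu'$ be any task and $\tilde{\boldsymbol\mu}=(1-\eta)\boldsymbol\mu+\eta\boldsymbol\mu'$. If $\bar R(f,\tilde{\boldsymbol\mu})\le V(\tilde{\boldsymbol\mu})+\eta$ and $c$ follows $f$, then*

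$$\mathrm{Acc}(c,\tilde{\boldsymbol\mu})\le\mathrm{Guess}(\tilde{\boldsymbol\mu})-\eta.$$

**Theorem B.2.** *For $k\ge3$, the following are equivalent.*

(a) *Alternative (I) holds.*

(b) *In every task, MIP has a solution and every solution gives an OOD-optimal predictor.*

(c) *Every task has an OOD-optimal invariant predictor.*

(d) *Every task has an OOD-optimal predictor that is followed by a maximizer of $\mathrm{Acc}$.*

(e) *Every task is safe.*

The mutual information in (b) may be computed in any environment. Appendix B.4 shows that the choice does not matter.

### B.3 The proof of Theorem B.1

Suppose (I) holds. Every function of $h(X)$ has the same risk and accuracy in all environments. In the environment where $Y\perp X\mid h(X)$, the predictor $\mathbb E[Y\mid h(X)]$ is the posterior. It is therefore OOD-optimal. Its most probable class, with ties broken by index, maximizes $\mathrm{Acc}$. In particular, (II) fails.

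It remains to prove (I) when (II) fails.

**Lemma B.3.** *If (II) fails, every task is safe.*

*Proof.* Fix $\boldsymbol\mu$. For $\eta=1/n$, choose $\tilde{\boldsymbol\mu}^n$, $f^n$ and $c^n$ that violate the conclusion of (II). By (2), applying the same contamination to an environment of $\boldsymbol\mu$ gives an environment of $\tilde{\boldsymbol\mu}^n$. Hence

$$(1-\eta)\bar R(f^n,\boldsymbol\mu)\le V(\tilde{\boldsymbol\mu}^n)+\eta,$$

$$(1-\eta)\mathrm{Acc}(c^n,\boldsymbol\mu)+\eta\ge(1-\eta)\mathrm{Guess}(\boldsymbol\mu)-\eta.$$

Since $V$ is upper semicontinuous (Lemma B.11), the task $\boldsymbol\mu$ is safe. ∎

**For the rest of Appendix B.3, assume that every task is safe.**

#### B.3.1 Merging is transitive

Write $\mu\approx\mu'$ if $S(\mu)\cap S(\mu')\ne\emptyset$. This relation is reflexive, symmetric and closed, and it is preserved by sums and nonnegative multiples. Also, $\nu\in S(\mu)$ implies $\nu\approx\mu$.

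**Lemma B.4.** *Suppose that $K^{-1}\mu_1\le\mu_2\le K\mu_1$ for some $K$, that $\rho\in S(\mu_1)\cap S(\mu_2)$, and that $\mu_y\le\rho$ for $y\ge3$. Then*

$$V(\mu_1,\mu_1,\mu_3,\dots,\mu_k)=V(\mu_1,\mu_2,\mu_3,\dots,\mu_k)=V(\mu_2,\mu_2,\mu_3,\dots,\mu_k).$$

*Proof.* By symmetry it suffices to prove the second equality. Let $\boldsymbol\mu$ be the middle task, and let $\boldsymbol\mu^t$ be obtained from it by multiplying $\mu_1$ by $1+t$, where $0<t<1$.

For a classifier $c$, put $w=U(\mu_1,1-c_1)$. Shift class 1 adversarially, shift class 2 to $\rho$, and leave the other classes unchanged. Since $\rho(1-c_1)\le w$,

$$\mathrm{Acc}(c,\boldsymbol\mu^t)\le(1+t)(|\mu_1|-w)+\rho(1-c_1)\le\mathrm{Guess}(\boldsymbol\mu^t)-tw.$$

So $w\to0$ along a sequence $(f^n,c^n)$ witnessing the safety of $\boldsymbol\mu^t$. On $D_n=\{f^n_1<f^n_2\}$ we have $c^n_1=0$, and therefore $U(\mu_2,1_{D_n})\le Kw\to0$.

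Smooth $f^n$ at level $t$ as in Lemma B.11(b). This preserves $D_n$ and bounds the loss by a constant depending only on $t$. Outside $D_n$, the loss for label 1 is at most the loss for label 2, by Lemma B.11(a). Also,

$$\bar R(\cdot,\boldsymbol\mu)\le\bar R(\cdot,\boldsymbol\mu^t)\le(1+t)\bar R(\cdot,\boldsymbol\mu).$$

Taking $n$ large for each $t$, we obtain predictors $f^t$ such that $\bar R(f^t,\boldsymbol\mu)\to V(\boldsymbol\mu)$ as $t\to0$, and

$$U(\mu_2,1_{\{f^t_1<f^t_2\}})\le t,\qquad U(\mu_2,\ell(f^t,1))\le U(\mu_2,\ell(f^t,2))+t.\tag{3}$$

Let $\boldsymbol\nu$ be a least favourable environment of $\boldsymbol\mu$ (Lemma B.11(c)), with posterior $p$. The pointwise excess risk of $f^t$ over $p$ is nonnegative, and its $\bar\nu$-integral tends to zero. Along a subsequence it tends to zero almost everywhere. Strict properness and compactness of $\Delta_k$ then give $f^t\to p$ almost everywhere.

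By (3), $\nu_2(p_1<p_2)=0$. Hence $\nu_1\ge\nu_2$. The two masses are equal, so $\nu_1=\nu_2$.

Put $b_y=\nu_y(\ell(p,y))$, so that $b_1=b_2$ and $\sum_yb_y=V(\boldsymbol\mu)$. Fatou's lemma gives $\liminf U(\mu_y,\ell(f^t,y))\ge b_y$ for each $y$. The sum of these terms tends to $\sum_yb_y$, so each term tends to $b_y$. Using $f^t$ in the task with $\mu_2$ repeated, we get from (3)

$$V(\mu_2,\mu_2,\mu_3,\dots,\mu_k)\le2b_2+\sum_{y\ge3}b_y=V(\boldsymbol\mu).$$

The reverse inequality holds because $\nu_1=\nu_2$ makes $\boldsymbol\nu$ an environment of that task. ∎

**Lemma B.5.** *The relation $\approx$ is transitive, and any $k$ equivalent probability measures have a common shift.*

*Proof.* Let $\mathcal Q$ be a set of $n$ probability measures that forms a connected graph under $\approx$, and let $m$ be their average. Fix $\theta\in(0,1)$ and put $P^\theta=(1-\theta)P+\theta m$ for $P\in\mathcal Q$. Then $\theta m\le P^\theta\le nm$. If $P_1\approx P_2$, then $P_1^\theta$ and $P_2^\theta$ have a common shift $\rho\ge\theta m$. So Lemma B.4 applies to

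$$\big(P_1^\theta,\ P_2^\theta,\ \tfrac\theta nP_3^\theta,\ \dots,\ \tfrac\theta nP_k^\theta\big)$$

for any $P_3,\dots,P_k\in\mathcal Q$.

By Lemma B.11(c) and strict properness, $V$ equals the risk of the best constant predictor exactly when the normalized classes have a common shift. That constant risk depends only on the class masses. Thus, when $P_1\approx P_2$, either all or none of the following lists have a common shift:

$$(P_1^\theta,P_3^\theta,\dots,P_k^\theta),\qquad(P_1^\theta,P_2^\theta,P_3^\theta,\dots,P_k^\theta),\qquad(P_2^\theta,P_3^\theta,\dots,P_k^\theta).\tag{4}$$

In a list of length $k-1$, we can therefore replace any entry by a neighbour without affecting the existence of a common shift. By connectedness we can reach a constant list. So every list of length $k-1$ has a common shift.

Since $k-1\ge2$, letting $\theta\to0$ shows that any two members of $\mathcal Q$ are equivalent. This proves transitivity. Now (4) applies to every pair $P_1,P_2\in\mathcal Q$, so every list of length $k$ has a common shift. Let $\theta\to0$ again. ∎

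Define

$$A=\{a\in C(\mathcal X):\ \nu(a)=\mu(a)\text{ whenever }\nu\in S(\mu)\}.$$

This is a closed subspace containing the constants.

**Lemma B.6.** *We have $\mu\approx\mu'$ if and only if $\mu$ and $\mu'$ agree on $A$.*

*Proof.* Suppose $\mu+m\approx\mu'+m$ for some $m\in M_+$. Replacing one copy of $\mu$ at a time gives $n\mu+m\approx n\mu'+m$. Dividing by $n$ and taking the limit gives $\mu\approx\mu'$.

Consider the linear space $L=\{\mu-\mu':\mu\approx\mu'\}$. By this cancellation property, $\sigma\in L$ exactly when $\sigma^+\approx\sigma^-$. Consequently, $\mu-\mu'\in L$ exactly when $\mu\approx\mu'$.

If a bounded sequence $\sigma_n\in L$ converges weak\*, pass to a subsequence along which $\sigma_n^+$ and $\sigma_n^-$ converge. Their limits are equivalent, so $\lim\sigma_n\in L$. The unit ball is weak\*-metrizable, so $L$ is weak\*-closed by Krein–Šmulian. The continuous functions annihilated by $L$ are exactly those in $A$. Hence $L=A^\perp$. ∎

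#### B.3.2 Weak signals produce conserved classifiers

For $j\in\{2,3\}$, let $Z_j=\{z\in\mathbb R^j:\sum_yz_y=0\}$.

**Lemma B.7.** *Let $\mathbf a:\mathcal X\to Z_j$ have components $a_y\in A$. Suppose that $\nu\in M_+$ satisfies $U(\nu,|\mathbf a|^2)=\nu(|\mathbf a|^2)$. For every $m\in M_+$ and $\delta>0$, there are a bounded function $g:\mathcal X\to Z_j$ and a classifier $c$ such that, for all $y\le j$:*

(i) *$c_y(x)>0$ only if $g_y(x)=\max_{y'}g_{y'}(x)$;*

(ii) *$\nu(|g-\mathbf a|)\le\delta$ and $\nu(1-c_1-\dots-c_j)\le\delta$;*

(iii) *$|\alpha(\varphi)-\beta(\varphi)|\le\delta$ whenever $\varphi\in\{g_y,c_y\}$, $\alpha\approx\beta$ and $\alpha,\beta\le m$.*

*Proof.* We use $p^\circ,\ell^\circ,e,u,B,B^*$ from Lemma B.12, and rescale the loss so that $\kappa=1$ there. For $\theta>0$, put

$$P=\nu+\theta m,\qquad r=d\nu/dP\in[0,1],\qquad\gamma=U(P,|\mathbf a|^2)-\nu(|\mathbf a|^2).$$

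Since $S$ has a closed graph, $\gamma\to0$ as $\theta\to0$. For small $\varepsilon>0$, consider the task

$$\mu_y=P/j+\varepsilon a_y\nu\quad(y\le j),\qquad\mu_y=0\quad(y>j).$$

By safety and smoothing, there are a predictor $f$ with values in a compact subset of the open simplex and a classifier $c$ following it such that

$$\bar R(f,\boldsymbol\mu)\le V(\boldsymbol\mu)+\varepsilon^3,\qquad\mathrm{Acc}(c,\boldsymbol\mu)\ge|P|/j-\varepsilon.\tag{5}$$

Put $g=u(f)/\varepsilon$. Property (i) follows from Lemma B.11(a). Asymptotic notation below refers to $\varepsilon\to0$ with the other parameters fixed.

*The scores are close to $\mathbf a$.* Let $\boldsymbol\nu'$ be a least favourable environment, with posterior $p^\circ+z(x)$. By (2), $\bar\nu'\in S(P)$. Since $a_y\in A$,

$$\bar\nu'(\mathbf a\cdot z)=\sum_{y\le j}\nu'_y(a_y)=\sum_{y\le j}\mu_y(a_y)=\varepsilon\nu(|\mathbf a|^2).$$

The inequality $B(z)\ge\varepsilon\,\mathbf a\cdot z-B^*(\varepsilon\mathbf a)$ therefore gives

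$$V(\boldsymbol\mu)=\ell^\circ|P|-\bar\nu'(B(z))\le\ell^\circ|P|-\tfrac{\varepsilon^2}2\big(\nu(|\mathbf a|^2)-\gamma\big)+o(\varepsilon^2).\tag{6}$$

In the unshifted environment,

$$R(f,\boldsymbol\mu)=\ell^\circ|P|+P(e(f))-\varepsilon^2P(r\,\mathbf a\cdot g).\tag{7}$$

Fix $\xi>0$. Let $b(x)$ be the unit vector in the direction of $g-r\mathbf a$, or zero where this difference vanishes. Apply $e(f)\ge z\cdot u(f)-B(z)$ with $z=\varepsilon(r\mathbf a+\xi b)$. Uniformly in $x$,

$$\varepsilon^{-2}e(f)\ge r\,\mathbf a\cdot g+\xi|g-r\mathbf a|-\tfrac12|r\mathbf a|^2-\tfrac12\xi^2-o(1).$$

Insert this in (7), use $P(|r\mathbf a|^2)\le\nu(|\mathbf a|^2)$, and compare with (5) and (6). We obtain

$$P(|g-r\mathbf a|)\le\frac\gamma{2\xi}+\frac{\xi|P|}2+o(1).$$

Also, $\nu\le P$ and $\nu(1-r)\le P(1-r)=\theta|m|$. Choosing first $\xi$, then $\theta$, and then $\varepsilon$ small gives $\nu(|g-\mathbf a|)\le\delta$. We now keep $\xi$ and $\theta$ fixed.

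The unshifted accuracy is $P(c_1+\dots+c_j)/j+O(\varepsilon)$. Hence (5) gives

$$P(1-c_1-\dots-c_j)=O(\varepsilon),\tag{8}$$

which completes (ii).

*Shifts have little effect.* Let $\alpha\le m$ and $\rho\in S(\alpha)$, and put $d=(\theta/j)(\rho-\alpha)$. For small $\varepsilon$ and $y\le j$ we have $\mu_y\ge\theta m/j$. So $\mu_y+d\in S(\mu_y)$ by (2).

Shifting only class $y$ in this way changes the accuracy by $d(c_y)$. The unshifted accuracy is at most $|P|/j+O(\varepsilon)$, so (5) gives $d(c_y)\ge-O(\varepsilon)$. On the other hand, $d(1)=0$ and $d\ge-P$, so (8) gives $\sum_{y\le j}d(c_y)\le O(\varepsilon)$. Therefore $|d(c_y)|=O(\varepsilon)$.

The same shift changes the risk by $d(e(f))-\varepsilon d(g_y)$. The constant predictor $p^\circ$ shows that $V(\boldsymbol\mu)\le\ell^\circ|P|$. By (5), (7) and (ii),

$$(P+d)(e(f))-\varepsilon d(g_y)\le O(\varepsilon^2).$$

The first term is nonnegative, so $d(g_y)\ge-O(\varepsilon)$. Since $\sum_yg_y=0$, we get $|d(g_y)|=O(\varepsilon)$.

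These bounds are uniform in $\alpha$ and $\rho$. Apply them to $\alpha$ and to $\beta$ with a common shift $\rho$. Taking $\varepsilon$ small gives (iii). ∎

#### B.3.3 The conserved functions come from a feature

By Hahn–Banach, each element of $A^*$ is represented by a signed measure of the same norm, and each positive element by a member of $M_+$. Write $\preceq$ for the order of $A^*$. Let $\Omega$ be as in Appendix B.1, and define the continuous map

$$h:\mathcal X\to\Omega,\qquad h(x)(a)=a(x).$$

**Lemma B.8.** *Every $h(x)$ is an extreme point of $\Omega$.*

*Proof.* Otherwise there are probability measures $\alpha,\beta$ and $a\in A$ with $(\alpha+\beta)/2\approx\delta_x$ and $\alpha(a)\ne\beta(a)$. Let $\nu$ maximize $\nu(a^2)$ among the measures equivalent to $\delta_x$. Under $\nu$, the function $a$ has mean $a(x)$ and positive variance. After subtracting a constant from $a$, we may assume that

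$$a(x)>0,\qquad\nu(a^-)>0.$$

The measure $\nu$ is still a maximizer.

Apply Lemma B.7 with $\mathbf a=(a,-a)$ and $m=\nu+\delta_x$. By (ii) and (iii), $g_1(x)\ge a(x)-2\delta>0$ for small $\delta$. Thus $c_2(x)=0$ by (i), and $\nu(c_2)\le\delta$ by (iii). With (ii), this gives $\nu(1-c_1)\le2\delta$.

Wherever $c_1>0$ we have $g_1\ge0$, so $a^-\le|g-\mathbf a|$ there. Therefore $\nu(a^-)\le\delta+2\delta\|a\|_\infty$. Letting $\delta\to0$ gives a contradiction. ∎

For $\sigma\in A^*$, put

$$N(\sigma)=\min\{\rho(1):\ \rho\succeq\sigma,\ \rho\succeq0\}.$$

The minimum is attained by weak\* compactness. The function $N$ is monotone and subadditive, and it vanishes exactly when $\sigma\preceq0$. For any representing measure we have $N(\sigma)\le|\sigma^+|$, so $N$ is 1-Lipschitz. The substitution $\rho\mapsto\rho-\sigma$ gives

$$N(-\sigma)=N(\sigma)-\sigma(1).\tag{9}$$

**Lemma B.9.** *If $\sigma_1+\sigma_2\preceq0$ and $\rho$ is an upper bound of $\sigma_1$, $\sigma_2$ and $0$, then $\rho(1)\ge N(\sigma_1)+N(\sigma_2)$.*

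*Proof.* Write $\sigma_1=\sigma-\pi$ and $\sigma_2=-\sigma-\pi$, with $\sigma$ a signed measure and $\pi\in M_+$. Adding a small multiple of $\sigma^++\sigma^-$ to $\pi$ preserves the hypotheses. By continuity of $N$, we may thus assume that $\sigma^++\sigma^-\le K\pi$ for some $K$.

The function

$$J(a)=\max_{\nu\approx\pi}\nu(a^2)-2\sigma(a)$$

is continuous on $A$ and is at least $\pi(a^2-2K|a|)\ge-K^2|\pi|$. Fix $\delta>0$ and take $a$ from Ekeland's principle. Let $F$ be the compact convex set of measures attaining the maximum at $a$. The directional derivative of $J$ at $a$ gives

$$\max_{\nu\in F}\ 2\big(\nu(ab)-\sigma(b)\big)\ge-\delta\qquad(b\in A,\ \|b\|_\infty\le1).$$

By the minimax theorem, one $\nu\in F$ works for all such $b$. Hence $a\nu-\sigma$ has norm at most $\delta$ in $A^*$.

Put $\tau_1=(a-1)\nu$ and $\tau_2=(-a-1)\nu$. In $A^*$, these equal $\sigma_1+\zeta$ and $\sigma_2-\zeta$ for a signed measure $\zeta$ of norm at most $\delta$. Represent $\rho$ by a member of $M_+$ and put $\rho'=\rho+\zeta^++\zeta^-$. Then $\rho'\succeq\tau_i$ for $i=1,2$. By Lemma B.6, there are $\rho_i\in M_+$ with

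$$\rho'+\tau_i^-\approx\rho_i+\tau_i^+\qquad(i=1,2).$$

Let $m$ be the sum of the four measures in these two relations.

Apply Lemma B.7 with tolerance $\delta'$ and

$$\mathbf a=\big(a-\tfrac13,\ -a-\tfrac13,\ \tfrac23\big).$$

Its hypothesis holds because $|\mathbf a|^2=2a^2+2/3$ and $\nu\in F$. By (iii), $\rho'(c_i)\ge\tau_i(c_i)-\delta'$. Since $c_1+c_2\le1$,

$$|\rho'|\ge\tau_1(c_1)+\tau_2(c_2)-2\delta'=\nu\Big(\sum_{y\le3}c_y(a_y-a_3)\Big)-2\delta'.$$

By (i), $c_y>0$ implies $a_y\ge\max_{y'}a_{y'}-2|g-\mathbf a|$. Using (ii) and letting $\delta'\to0$, we get

$$|\rho'|\ge\nu\big(\max_ya_y-a_3\big)=\nu\big((a-1)^++(-a-1)^+\big)=|\tau_1^+|+|\tau_2^+|.$$

The first equality holds because $a-1$ and $-a-1$ are never both positive. Thus $\rho(1)+\delta\ge N(\sigma_1)+N(\sigma_2)-2\delta$. Let $\delta\to0$. ∎

**Lemma B.10.** *$A^*$ is a lattice.*

*Proof.* It suffices to show that each $\sigma\in A^*$ has a least upper bound with $0$. Let $\alpha$ attain $N(\sigma)$, and put $\beta=\alpha-\sigma\succeq0$. Let $\rho$ be any upper bound of $\sigma$ and $0$, and put $\tau=\alpha-\rho$. Then $\tau\preceq\alpha$ and $\tau\preceq\beta$. We must show that $\tau\preceq0$.

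Let $0<t\le1$. Since $\sigma\preceq\alpha-t\beta\preceq\alpha$, we have $N(\alpha-t\beta)=\alpha(1)$. By (9), $N(t\beta-\alpha)=t\beta(1)$.

Let $\rho_t$ attain $N(\tau-2t\beta)$. Then $\rho_t+t\beta$ is an upper bound of $\tau-t\beta$, $t\beta-\alpha$ and $0$. The first two of these sum to $\tau-\alpha\preceq0$. Lemma B.9 gives

$$N(\tau-2t\beta)+t\beta(1)\ge N(\tau-t\beta)+t\beta(1).$$

Starting from $N(\tau-\beta)=0$, we obtain $N(\tau-2^{-n}\beta)=0$ for every $n$. Hence $N(\tau)=0$, and so $\tau\preceq0$. ∎

#### B.3.4 Completion of the proof

*Invariance.* Let $P$ be a probability measure and $Q\in S(P)$. The measures $h_*P$ and $h_*Q$ have the same barycenter, since $P$ and $Q$ agree on $A$. Both are carried by extreme points, by Lemma B.8. Lemma B.10 and the Choquet–Meyer theorem give $h_*P=h_*Q$. Applying this to each class shows that $(h(X),Y)$ has the same law in all environments.

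*Controllability.* Fix a task and disintegrate each class as

$$\mu_y=\int\mu_y^z\,(h_*\mu_y)(dz).$$

Using a Borel section of $h$ on null sets, we may take $\mu_y^z$ to be a probability measure on $h^{-1}(z)$ for every $z\in h(\mathcal X)$.

The measures $\mu_1^z,\dots,\mu_k^z$ agree on $A$. By Lemmas B.6 and B.5, they have a common shift $G^z$. The selection theorem lets us choose it as a Borel function of $(\mu_1^z,\dots,\mu_k^z)$. By invariance, $G^z$ is carried by $h^{-1}(z)$. Put

$$\nu_y=\int G^z\,(h_*\mu_y)(dz).$$

On probability measures the graph of $S$ is compact and convex, so it contains its barycenters. Hence $\nu_y\in S(\mu_y)$. In the environment $\boldsymbol\nu$, the law of $X$ given $Y=y$ and $h(X)=z$ is $G^z$, which does not depend on $y$. This proves (I). ∎

### B.4 The proofs of Theorem B.2 and Corollary 2.2

*Proof of Theorem B.2.* Appendix B.3 proves (e)⇒(a) and (a)⇒(d). The implications (d)⇒(e) and (b)⇒(c) are immediate.

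For (c)⇒(e), let $f$ be an invariant predictor. In every environment, a classifier that follows $f$ and is a function of $f$ has accuracy $\mathbb E[\max_yf_y]\ge\max_y\mathbb E[f_y]=\mathrm{Guess}(\boldsymbol\mu)$.

For (a)⇒(b), let $h'$ be any invariant feature, with predictor $f$. For every bounded $\varphi$ and every environment,

$$\nu_y\big(\varphi(f)(1-f_y)\big)=\sum_{y'\ne y}\nu_{y'}\big(\varphi(f)f_y\big).$$

The right side does not involve $\nu_y$. So the law of $f$ under $\nu_y$, restricted to $\{f_y<1\}$, is the same for all $\nu_y\in S(\mu_y)$. The remaining mass sits at a single vertex of $\Delta_k$. Thus the law of $(f(X),Y)$, and with it $I(Y;h'(X))$, is the same in all environments.

Now use the environment where $Y\perp X\mid h(X)$. There,

$$I(Y;h'(X))\le I(Y;X)=I(Y;h(X)),$$

with equality only if $f$ is the posterior. Hence $h$ solves MIP. The predictor of any solution has constant risk across environments and is the posterior in one of them, so it is OOD-optimal. ∎

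*Proof of Corollary 2.2.* All three families have closed convex graphs containing the diagonal. Under (I), any $k$ point masses in one fibre of $h$ have a common shift, while point masses in different fibres have none.

1. A ball around $(\delta_x+\delta_{x'})/2$ contains all sufficiently small reweightings of these two points. So $h$ in (I) must be constant. For constant $h$, (I) says that any $k$ balls meet.
2. Necessity follows from the observation on point masses. Conversely, the equivalence relation is closed, so its quotient map $h$ is continuous with compact metrizable range. Perturbations preserve $h$. Given $z$, draw one point independently from each $\mu_y^z$ and move all $k$ points to a Borel choice of common perturbation. This gives $G^z$, and we conclude as in Appendix B.3.4.
3. By Hahn–Banach, $A=A_0$. Under (I), $A$ consists of the continuous functions that are constant on the fibres of $h$, which form an algebra. Conversely, by Stone–Weierstrass, an algebra $A_0$ consists of all continuous functions of its evaluation map $h$. Then $S(P)=\{Q:h_*Q=h_*P\}$, and (I) holds. ∎

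### B.5 Other lemmas used in the proofs

**Lemma B.11.**

(a) *If $p$ is in the open simplex and $p_1\ge p_2$, then $\ell(p,1)\le\ell(p,2)$. The same holds for any two labels.*

(b) *Smoothing $f$ at level $t\in(0,1)$, that is, replacing it by $(1-t)f+t(1/k,\dots,1/k)$, preserves the order of its coordinates. It bounds the loss by a constant depending only on $t$, and raises the loss by at most $O(t)$, uniformly in $f$.*

(c) *$V(\boldsymbol\mu)=\max_{\boldsymbol\nu}\min_fR(f,\boldsymbol\nu)$, and $V$ is upper semicontinuous. We call a maximizing environment least favourable.*

*Proof.* (a) Compare $p$ with the vector obtained by exchanging its first two coordinates. Properness and symmetry give $(p_1-p_2)(\ell(p,1)-\ell(p,2))\le0$. If $p_1=p_2$, the losses are equal by symmetry.

(b) Boundedness follows from continuity, and the $O(t)$ bound from convexity.

(c) Let $\mathcal F$ be the convex set of continuous predictors with values in the open simplex. On $\mathcal F$, the risk is convex in $f$ and is continuous and linear in $\boldsymbol\nu$. The environments form a compact convex set. The minimax theorem gives

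$$\inf_{f\in\mathcal F}\bar R(f,\boldsymbol\mu)=\max_{\boldsymbol\nu}\inf_{f\in\mathcal F}R(f,\boldsymbol\nu).$$

For fixed $\boldsymbol\nu$, smooth the posterior and approximate it in $\bar\nu$-measure by continuous maps into the smoothed simplex. This shows that the inner infimum equals the minimum over all predictors. The value $V(\boldsymbol\mu)$ therefore lies between the two sides, and so equals both.

For $f\in\mathcal F$, the closed graph of $S$ makes $\bar R(f,\cdot)$ upper semicontinuous. The infimum $V$ inherits this property. ∎

For the next lemma, fix $j\in\{2,3\}$. Let $p^\circ$ be uniform on the first $j$ labels, and put $\ell^\circ=\ell(p^\circ,1)$. When the first $j$ losses of $q$ are finite, write

$$\ell(q,y)=\ell^\circ+e(q)-u_y(q)\quad(y\le j),\qquad u(q)\in Z_j.$$

For $z\in Z_j$, padded with zeros and such that $p^\circ+z\in\Delta_k$, put

$$B(z)=\ell^\circ-\sum_y(p^\circ+z)_y\,\ell(p^\circ+z,y).$$

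For $w\in Z_j$, put $B^*(w)=\sup_z\,(z\cdot w-B(z))$.

**Lemma B.12.** *We have $e(q)\ge z\cdot u(q)-B(z)$, and in particular $e\ge0$. There is $\kappa>0$ such that*

$$B(z)=\tfrac\kappa2|z|^2+o(|z|^2),\qquad B^*(w)\le\tfrac1{2\kappa}|w|^2+o(|w|^2).$$

*Proof.* The expected loss of $q$ under $p^\circ+z$ is $\ell^\circ+e(q)-z\cdot u(q)$. Properness gives the first inequality, with equality at $q=p^\circ+z$ for small $z$. It also shows that $B$ is convex and nonnegative, with $B(0)=0$ and with subgradient $u(p^\circ+z)$ at small $z$. Since $u$ is continuous and $u(p^\circ)=0$,

$$0\le e(p^\circ+z)\le z\cdot u(p^\circ+z)=o(|z|).$$

So the convex functions $z\mapsto\ell(p^\circ+z,y)$, $y\le j$, have a sum that is differentiable at $0$. Each of them is then differentiable there. By symmetry, the derivative is $z\mapsto-\kappa z_y$ for a common $\kappa$. If $\kappa\le0$, convexity would make the loss for label $y$ at its own vertex at least $\ell^\circ$, contradicting strict properness.

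Thus $u(p^\circ+z)=\kappa z+o(|z|)$ with $\kappa>0$. Integrating along segments gives the expansion of $B$. By convexity, $B$ grows at least linearly outside any fixed neighbourhood of $0$. For small $w$, the supremum defining $B^*(w)$ can therefore be restricted to that neighbourhood, which gives the last bound. ∎

## C The hypotheses cannot be dropped

In each example, $\mathcal X=\{0,1\}$, the loss is cross-entropy, and a distribution is identified with $q=P(X=1)$. Alternative (I) fails, because only constant features are conserved and the distributions $q=0$ and $q=1$ cannot be merged. We show that every task is safe, so (II) fails too.

**Two classes.** Let $k=2$ and $S(q)=[q-r,q+r]\cap[0,1]$, with $0<r<1/2$. If the intervals of the two classes meet, a constant predictor is optimal. Otherwise, shift the classes to their nearest endpoints. The posterior is then strictly monotone in $x$, so this environment is the worst both for the posterior and for any classifier following it. The posterior is therefore OOD-optimal, and its worst-case accuracy is at least that of guessing.

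**A graph that is not convex.** Let $k$ be arbitrary and $S(q)=[\min(q,1/3),q]$. Shift each class $y$ to its left endpoint $q_y$. A movable class has $q_y=1/3$, which is the largest possible value. Its posterior probability is thus at least as large at $1$ as at $0$. So this environment is the worst for the posterior, which is therefore OOD-optimal.

Let $i$ and $j$ be most probable labels at $0$ and $1$. If $q_i\ge q_j$, then $i$ is also most probable at $1$, and we recover guessing. Otherwise class $i$ cannot move, and moving class $j$ can only increase the accuracy. In both cases the task is safe.

**One shift for all classes.** Let the environment flip $X$ with a probability $b\in[0,r]$ that is the same for all classes, where $0<r<1/2$. Take the posterior at $b=r$ and a classifier following it. Their risk and accuracy are affine in $b$. They are at least as good as the best constant rule at $b=r$, and no better than it at $b=1/2$. Hence $b=r$ is the worst environment in $[0,r]$ for both, and the task is safe.
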